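\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\po}{\mathrm{P}}
\newcommand{\FSQ}{\mathrm{FSQ}}
\newcommand{\RB}{\mathrm{RB}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Guarantees and limits of index policies for minimum loss routing\\ to parallel heterogeneous multiserver queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the routing of a Poisson stream to parallel exponential multiserver queues with finite buffers, so as to minimize the loss rate. Ni\~no-Mora (2012) derived a restless bandit (RB) index policy for this model, found it nearly optimal in experiments, and asked for a proof or for a range of parameters where it fails. We prove a guarantee for a simpler index policy. If service rates, and buffer sizes per server, differ across queues by bounded factors, its loss rate is within a constant factor of the minimum at all loads in $(0,1)$ outside a set of prescribed small measure. The constant does not depend on the numbers of queues, servers or buffer places. At every load the factor is at most polynomial in the number of servers. Under the same hypotheses the RB policy can be exponentially suboptimal. It does have a bounded ratio for fixed servers and bounded arrival rates, if all buffers are at least logarithmic in the total buffer size and the arrival rate exceeds the capacity of each single queue by a fixed margin. Finally, if either bound on heterogeneity is dropped, no index policy with a fixed tie-breaking order satisfies our guarantee.
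\end{abstract}

\section{Introduction}
Jobs arrive at rate $\lambda$ to $K$ parallel queues. Queue $k$ has $m_k$ exponential servers of rate $\mu_k$ and room for $n_k$ jobs. Each job must be sent at once to a queue with free space, and is lost if there is none. The objective is to minimize the long-run loss rate. The model describes server clusters and switches in which delay is controlled by limiting buffers.

The state space grows exponentially with $K$, so attention has turned to \emph{index policies}, which give each queue a score depending on its own length and choose a nonfull queue of least score. The relevant measure of such a policy is the \emph{ratio} of its loss rate to the minimum. Below capacity, the minimum can be exponentially small in the size of the system. Fluid and diffusion approximations do not control the ratio in that range.

\subsection{Prior Work on Loss Rates in Parallel Queues}
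Optimal policies are known in special cases. Without waiting room it is optimal to use the fastest available server \citep{seth,dlr}. For single servers of equal rate it is optimal to use the shortest nonfull queue \citep{hk}.

The closest work is \citet{nm}. For the general model it derives a second-order version of the index of \citet{whittle}, and a lower bound on the loss rate by Lagrangian relaxation. That bound is $\lambda-\sum_kV_k$, where $V_k$ is the throughput of queue $k$ when offered the whole stream. It is negative at any fixed load below one once the buffers are long. The evidence for the policy is numerical, and the paper ends by asking whether its near-optimality can be proved or refuted.

\citet{dft} compute the blocking probability of shortest queue routing for two identical single-server queues, and compare it with that of a pooled queue. For infinite buffers, exact tail asymptotics with a fixed number of queues are given by \citet{fm} and \citet{ksm}, and nonasymptotic tail bounds by \citet{jhm}. \citet{bkq} optimize the loss exponent in a different, closed network.

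For many heterogeneous single-server queues, routing to the fastest of the shortest queues is asymptotically optimal for delay on the fluid scale \citep{wzs,bm} and for queue length on the diffusion scale \citep{bmt}; see also \citet{ly}. The blocking bound in \citet{wzs} is polynomially small in the number of servers. We know of no earlier bound on the ratio to the minimum loss rate that is uniform in the size of a heterogeneous system.

\subsection{Goals and Contributions}
Our goal is to find an index policy and a lower bound that are provably close, and to determine which hypotheses this requires. Let $M$ be the number of servers, $N$ the total buffer size, $\rho$ the load, and $J^*$ the minimum loss rate. Call an instance \emph{$(\kappa,\beta)$-regular} if
\[
\mu_k\le\kappa\mu_l\quad\text{and}\quad n_k/m_k\le\beta\,n_l/m_l\qquad\text{for all }k,l.
\]
If buffers are sized for a common delay target, so that $n_k/(m_k\mu_k)$ is constant, one can take $\beta=\kappa$. We prove three results.
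\begin{enumerate}
\item \emph{A guarantee uniform in system size} (Theorem~\ref{t:main}, Corollary~\ref{c:main}). Consider the \emph{fastest shortest queue} (FSQ) index
\begin{equation}\label{e:fsq}
\theta_k^{\FSQ}(x)=\lfloor x/m_k\rfloor+\mu_{\min}/\mu_k,\qquad \mu_{\min}=\min_l\mu_l .
\end{equation}
There is a constant $a=a(\kappa,\beta)$ with the following property. In every $(\kappa,\beta)$-regular system,
\[
J^{\FSQ}\le(5/\varepsilon)^{4a}J^*
\]
for all $\rho\in(0,1)$ outside a set of measure at most $\varepsilon$, and $J^{\FSQ}\le(eM)^{2a}J^*$ for every $\rho>0$. Buffers need not be long. Both bounds hold with a closed-form lower bound in place of $J^*$.

\item \emph{Positive and negative answers for the RB policy} (Theorems~\ref{t:rbgood} and~\ref{t:rbbad}). Fix the servers, let $\lambda$ range over a compact subset of $(\max_km_k\mu_k,\infty)$, and let all buffers exceed a suitable multiple of $\log N$. Then $J^{\RB}/J^*$ is bounded, and tends to one as $N\to\infty$ and $(1-\rho)^+\to0$. However, for every $\rho\in(0,1)$ and $\kappa>1$ there are $(\kappa,2)$-regular two-queue instances on which $J^{\RB}/J^*$ grows exponentially in $M$, while $J^{\FSQ}/J^*$ stays bounded.

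\item \emph{Both hypotheses are needed} (Theorem~\ref{t:imposs}). With three queues, $\beta=2$ and $\kappa$ large, every index policy can be suboptimal by a factor exponential in both $\kappa$ and $M$. With four queues, fixed servers and one growing buffer, $J^*$ can tend to zero while the loss rates of all index policies stay bounded away from zero. Here, as throughout, ties are broken by a fixed order of the queues.
\end{enumerate}
The idea behind (\ref{e:fsq}) is known. For single servers it is the rule of \citet{wzs} and \citet{bm}. While some server is idle it is the Never Queue rule of \citet{sw}. Our contribution is the loss guarantee.

\subsection{Organization of the Paper}
Section~\ref{s:model} gives the model and the lower bound. Section~\ref{s:flow} develops the flow inequalities that are applied to the FSQ policy in Section~\ref{s:fsq} and to the RB policy in Section~\ref{s:rb}. Section~\ref{s:imposs} treats arbitrary indices, and Section~\ref{s:concl} lists what remains open.

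\section{Model Description}\label{s:model}
Arrivals are Poisson, $K\ge2$, and $n_k\ge m_k\ge1$. Write
\[
M=\sum_km_k,\qquad N=\sum_kn_k,\qquad c_k=m_k\mu_k,\qquad C=\sum_kc_k,\qquad \rho=\lambda/C.
\]
When queue $k$ holds $x_k\le n_k$ jobs, it completes jobs at rate $\min(x_k,m_k)\mu_k$. A policy must route each arrival to a nonfull queue if one exists. The full state is thus reachable from every state, so each stationary policy has a unique stationary distribution. The minimum loss rate $J^*$ is attained by a stationary deterministic policy \citep[Ch.~8]{put}.

An \emph{index policy} chooses a nonfull queue minimizing $\theta_k(x_k)$, with ties broken by a fixed order. The functions $\theta_k$ may depend on all parameters of the instance. The policy is \emph{monotone} if each $\theta_k$ is nondecreasing.

For a stationary policy, let $X=(X_k)$ be the steady state, $S=\sum_kX_k$, and $D=\sum_k\min(X_k,m_k)\mu_k$. Put $\pi_j=\Prob\{S=j\}$ and $T_j=\Prob\{S\ge j\}$, so that $T_j=0$ for $j>N$. The loss rate is $J=\lambda\pi_N$. For $j\le N$, let $\Prob_j$ and $\Ex_j$ denote conditioning on $\{S\ge j\}$, and put $d_j=\Ex_j[D]$. Balance between adjacent levels gives $\lambda\pi_{j-1}=\Ex[D;S=j]$. Summing, we get for $1\le j\le N$
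\begin{equation}\label{e:bal}
\lambda T_{j-1}=J+\Ex[D;S\ge j],\qquad\text{hence}\qquad T_j\le(\lambda/d_j)\,T_{j-1}.
\end{equation}

Let $\nu_1\ge\dots\ge\nu_M$ be the rates of the individual servers, with $\nu_i=0$ for $i>M$. Put $C_0=0$ and $C_j=\nu_1+\dots+\nu_j$. The \emph{pooled queue} is the birth--death chain on $\{0,\dots,N\}$ with birth rate $\lambda$ and death rates $C_j$. Marking its quantities by $\po$, we have
\[
\pi_j^\po\propto\prod_{s\le j}\frac{\lambda}{C_s},\qquad
J^\po=\lambda\Big(\sum_{j=0}^N\prod_{s=j+1}^N\frac{C_s}{\lambda}\Big)^{-1}.
\]
Since $D\le C_S$, every stationary policy satisfies
\begin{equation}\label{e:level}
\lambda\pi_{j-1}\le C_j\pi_j .
\end{equation}
Iterating and summing gives the classical pooling bound $J^\po\le J^*$.

\section{Flow Balance Method}\label{s:flow}
We bound the service capacity that a policy wastes relative to the pooled queue. This is the aim of state space collapse arguments such as that of \citet{es}. Here the bounds are needed conditionally on the rare events $\{S\ge j\}$.

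\subsection{Comparison with the Pooled Queue}
Define the relative waste at level $j$ by $\eta_j=\Ex_j[C_S-D]/C_j\ge0$. Sums and products over levels always stop at $N$.

\begin{lemma}\label{l:comp}
Let $0\le j_0\le N$. If $\eta_j\le1$ for all $j>j_0$, then
$J^\po/J\ge T^\po_{j_0}\prod_{j>j_0}(1-\eta_j)$. In all cases, $J^\po/J\ge T^\po_{j_0}\big(1-\sum_{j>j_0}\eta_j\big)$.
\end{lemma}
\begin{proof}
Put $y_j=T_j/J$. By (\ref{e:bal}) and summation by parts,
\[
\lambda y_{j-1}=1+(1-\eta_j)C_jy_j+\sum_{s>j}\nu_sy_s,\qquad y_N=1/\lambda.
\]
The numbers $y_j^\po=T_j^\po/J^\po$ satisfy the same recursion with $\eta_j=0$. Let $\Pi_j=\prod_{s>j}(1-\eta_s)$, which is nondecreasing in $j$ and at most one. If $y_s\ge\Pi_sy_s^\po$ for all $s\ge j$, the recursion gives $y_{j-1}\ge(1-\eta_j)\Pi_jy^\po_{j-1}$. Thus $y_{j_0}\ge\Pi_{j_0}y^\po_{j_0}$, and $T_{j_0}\le1$ yields the first claim. The second follows if $\sum_{j>j_0}\eta_j\le1$, and is trivial otherwise.
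\end{proof}

Put $\delta_1=\max(1-\rho,1/N)$. If $\rho<1$, let $j_*<M$ be the largest $j$ with $C_j\le\lambda$.

\begin{lemma}\label{l:pool}
For $0\le j\le N$:
\begin{itemize}
\item[\textup{(a)}] $T_j^\po\ge(j+1)^{-1}\prod_{s\le j}\min(1,\lambda/C_s)$;
\item[\textup{(b)}] $T_j^\po\ge1-2j\delta_1$;
\item[\textup{(c)}] if $\rho<1$ and $\nu_1\le\kappa\nu_M$, then $T_{j_*}^\po\ge(1-\rho)/(2\kappa)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each of $\pi_0^\po,\dots,\pi_{j-1}^\po,T_j^\po$ is at most $T_j^\po\prod_{s\le j}\max(1,C_s/\lambda)$, and they sum to one.

(b) The ratio $\pi_s^\po/\rho^s$ is nondecreasing, so $\pi^\po$ stochastically dominates the law $\hat\pi_s\propto\rho^s$ on $\{0,\dots,N\}$. If $\rho\le1$, then $\hat\pi_s\le\hat\pi_0=1-\rho+\rho\hat\pi_N\le2\delta_1$. If $\rho>1$, the first $j$ states have $\hat\pi$-mass at most $j/(N+1)$.

(c) Assume $j_*\ge1$. We have $\pi^\po_{j_*}\ge\pi^\po_{j_*-1}$, and concavity gives $C_{j_*+s}C_{j_*-s}\le\lambda^2$. By induction, $\pi^\po_{j_*+s}\ge\pi^\po_{j_*-1-s}$ for $0\le s<h:=\min(j_*,M-j_*)$. Since $\pi^\po$ is nondecreasing up to $j_*$, it follows that $T^\po_{j_*}\ge(h/j_*)(1-T^\po_{j_*})$. Finally $M-j_*\ge(C-\lambda)/\nu_1\ge(1-\rho)M/\kappa$, so $h/j_*\ge(1-\rho)/\kappa$.
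\end{proof}

\subsection{Two Inequalities for Monotone Index Policies}
Fix a monotone index policy. For $1\le x\le n_k$, call \emph{slot} $(k,x)$ occupied if $X_k\ge x$, and give it the index $\theta_k(x-1)$. Rank the slots $1,\dots,N$ by index, then by the tie-breaking order, then by $x$. An arrival takes the free slot of least rank. A departure frees the highest occupied slot of its queue. For $0\le i\le N$, define:
\begin{itemize}
\item $x_k^{(i)}$, the number of slots of queue $k$ with rank at most $i$;
\item $H_i$, the number of free slots with rank at most $i$;
\item $O_i$, the number of occupied slots with rank above $i$, so that $S=i-H_i+O_i$;
\item $D^{>i}$, the total departure rate of the queues with $X_k>x_k^{(i)}$.
\end{itemize}
Let $L$ be the highest occupied rank, with $L=0$ in the empty state. Both $O_i$ and $D^{>i}$ are nondecreasing functions of the set of occupied slots above rank $i$. The key fact is that this set cannot grow while $H_i>0$.

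\begin{lemma}\label{l:cut}
For integers $h\ge1$, $j\ge0$ and real $0\le y\le C$:
\begin{itemize}
\item[\textup{(a)}] $\Ex[D^{>i};O_i\ge h]\le\lambda T_{i+h-1}$. In particular, $\Prob\{L>i\}\le\lambda T_i/\mu_{\min}$ for all $i\ge0$.
\item[\textup{(b)}] $\displaystyle\Prob\{H_i\ge h,\ D^{>i}\ge y,\ S\ge j\}\le\Big(\frac{\min(C_i,C-y)}{\lambda}\Big)^hT_{j+h}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The count $O_i$ falls at rate $D^{>i}$, and rises only at arrivals that find $H_i=0$. So $\Ex[D^{>i};O_i=o]\le\lambda\Prob\{H_i=0,O_i=o-1\}\le\lambda\pi_{i+o-1}$. Sum over $o\ge h$. For the second claim take $h=1$, noting that $D^{>i}\ge\mu_{\min}$ when $L>i$.

(b) Put $o=j-i+h$ and consider the set $\{H_i\ge h,\ O_i\ge o,\ D^{>i}\ge y\}$. It can be entered only by a departure that raises $H_i$ from $h-1$ to $h$. Such a departure leaves $O_i$ and $D^{>i}$ unchanged, and occurs at rate $D-D^{>i}\le\min(C_i,C-y)$. Every arrival that finds $H_i=h$ causes an exit from the set. Equating inflow and outflow gives
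\[
\lambda\Prob\{H_i=h,D^{>i}\ge y,S\ge j\}\le\min(C_i,C-y)\,\Prob\{H_i=h-1,D^{>i}\ge y,S\ge j+1\}.
\]
Summing over $h$ gives the same inequality with $H_i\ge h$ on the left and $H_i\ge h-1$ on the right. Apply it $h$ times.
\end{proof}

\subsection{Waste at High Levels}
Put $p=\min_kc_k/C$, $q_j=\min_k(x_k^{(j)}-m_k+1)^+$ and $\epsilon_j=(1-p/2)^{q_j}$.

\begin{proposition}\label{p:deep}
For a monotone index policy, if $\epsilon_j\le p/2$ for all $j>j_0$, then $\eta_j\le\epsilon_j$ for all $j>j_0$.
\end{proposition}
\begin{proof}
For these $j$ we have $q_j\ge1$, so $j\ge M$ and $C_j=C$. We show by downward induction that $\Prob_j\{D<C\}\le\epsilon_j$. This gives both $\eta_j\le\epsilon_j$ and $d_j\ge(1-p/2)C$.

If $S\ge j$ and a server is idle, then $O_j\ge H_j\ge q_j\ge1$. Some queue then has $X_k>x_k^{(j)}\ge m_k$, so $D^{>j}\ge pC$. By Lemma~\ref{l:cut}(b), (\ref{e:bal}) and the induction hypothesis,
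\[
\Prob_j\{D<C\}\le\Big(\frac{(1-p)C}{\lambda}\Big)^{q_j}\frac{T_{j+q_j}}{T_j}\le\Big(\frac{1-p}{1-p/2}\Big)^{q_j}\le\epsilon_j.\qedhere
\]
\end{proof}

\section{FSQ Index Policy}\label{s:fsq}
In this section the instance is $(\kappa,\beta)$-regular, the policy is (\ref{e:fsq}), and $J=J^{\FSQ}$. We scale time so that $\nu_1=1$. Then $\mu_{\min}\ge1/\kappa$ and $\max(1,M/\kappa)\le C\le M$. The letter $A$ denotes constants depending only on $\kappa$ and $\beta$, which may change between occurrences.

\subsection{Structure of the Ranking}
Let $b=\lfloor\min_kn_k/m_k\rfloor\ge1$, so that $bm_k\le n_k\le2\beta bm_k$. For each integer $r\le b$, the first $rM$ ranks consist of the first $rm_k$ slots of every queue $k$. Considering the cases $L\le bM$ and $L>bM$ shows that $X_k\le2\beta\lceil L/M\rceil m_k$. Hence, in every nonempty state,
\begin{equation}\label{e:depth}
D^{>i}\ge\frac{O_i}{2\kappa\beta\lceil L/M\rceil}.
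\end{equation}

The first $M$ ranks are the servers, in order of decreasing rate. For $1\le i\le M$ put
\[
w_i=(\nu_i-\nu_{i+1})/\nu_1,\qquad Z_i=\min(H_i,O_i),\qquad z_i(j)=\Ex_j[Z_i].
\]
The weights $w_i$ sum to one. We have $D=\sum_iw_i(i-H_i)$ and $C_S=\sum_iw_i\min(i,S)$, and therefore
\begin{equation}\label{e:waste}
C_S-D=\sum_iw_iZ_i,\qquad Z_i\le L-S,\qquad Z_i\le Z_M=H_M\ \text{ if }S\ge M.
\end{equation}
The middle inequality holds because $H_i\le H_L=L-S$ for $i\le L$, and $O_i=0$ for $i>L$. In particular, $\eta_j\le z_M(j)/C$ for $j\ge M$.

\subsection{Light and Heavy Traffic}
The description of the ranking and $N\le2\beta bM$ give $q_j\ge\min(\lfloor j/M\rfloor,b)\ge\lfloor j/(2\beta M)\rfloor$. Also $p\ge1/(\kappa M)$. So $\epsilon_j\le2e^{-j/Q}$, where $Q=4\kappa\beta M^2$. For $0<\xi\le1$ put $j(\xi)=\min\{N,\lceil Q\log(Q^2/\xi)\rceil\}$. Then $\sum_{j>j(\xi)}\epsilon_j\le2\xi/Q\le p\xi/2$, and Proposition~\ref{p:deep} gives
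\begin{equation}\label{e:deep}
\sum_{j>j(\xi)}\eta_j\le\xi/2.
\end{equation}
Taking $\xi=1$ in Lemmas~\ref{l:comp} and~\ref{l:pool}(a), we obtain
\begin{equation}\label{e:crude}
J/J^\po\le2\,(j(1)+1)\min(1,\rho)^{-j(1)},\qquad j(1)\le AM^2\log M.
\end{equation}

\begin{proposition}\label{p:extreme}
With $\delta=\min(\rho,\delta_1)$, we have $J^\po/J^{\FSQ}\ge1-AM^4\delta\log(M/\delta)$.
\end{proposition}
\begin{proof}
If $\delta=\delta_1$, use (\ref{e:deep}) and Lemmas~\ref{l:comp} and~\ref{l:pool}(b) with $j_0=j(\delta)$. Suppose $\delta=\rho$. By (\ref{e:waste}), $C_S=D$ when $L\le S$. So Lemma~\ref{l:cut}(a) gives $\eta_j\le M\Prob_j\{L>j\}\le\kappa M^2\rho$ for all $j\ge1$. Use this for $j\le j(\delta)$, use (\ref{e:deep}) for larger $j$, and apply Lemma~\ref{l:comp} with $j_0=0$.
\end{proof}

\subsection{Idle Servers While Jobs Wait}
Put $\gamma=1/(16\kappa\beta)$. For an integer $t\ge1$ put $\bar t=\min(t,M)$ and $r(t)=\lfloor t/(4\beta M)\rfloor$.

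\begin{lemma}\label{l:wait}
Let $\rho\le1$ and $j=M+t\le N$. Suppose $d\ge C-\gamma\bar t/2$, and $d_s\ge d$ for $j<s\le N$. Then
\[
z_M(j)\le\frac{2C}{\gamma\bar t}\,e^{-\gamma r(t)/2}+\kappa M^2(\lambda/d)^t.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{l:cut}(a) and (\ref{e:bal}), the event $\{L>j+t\}$ contributes at most the second term.

Let $r=r(t)$ and $i=(r+1)M$. Since $t<2\beta bM$, we have $r+1\le b$. On $\{S\ge j,L\le j+t\}$ we have $O_i\ge t-rM\ge t/2$ and $\lceil L/M\rceil\le4\max(1,t/M)$. Thus $D^{>i}\ge\gamma\bar t$ by (\ref{e:depth}). A queue with an idle server has at least $r$ free slots with ranks in $(M,i]$, so $H_M\ge h\ge1$ implies $H_i\ge h+r$. By Lemma~\ref{l:cut}(b), the remaining contribution to $\Ex_j[H_M]$ is at most $\sum_{h\ge1}\zeta^{h+r}$, where
\[
\zeta=\frac{C-\gamma\bar t}{d}\le1-\frac{\gamma\bar t}{2C}.
\]
If $r\ge1$, then $\bar t=M\ge C$, and so $\zeta^r\le e^{-\gamma r/2}$.
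\end{proof}

We shall use the elementary estimates
\begin{equation}\label{e:sum}
\frac{e^{-\gamma r(t)/2}}{\bar t}\le\frac At,\qquad
\sum_{t\ge t_1}\frac{e^{-\gamma r(t)/2}}{\bar t}\le A\log\frac{eM}{t_1}\quad(1\le t_1\le M).
\end{equation}

\subsection{The Performance Guarantee}
The guarantee depends on the distance from $\lambda$ to zero and to the capacities $C_i$ at which the server rate changes. For $0\le i\le M$ define
\[
u_i=\max\Big\{\frac1M,\ \min\Big(1,\frac{|\lambda-C_i|}{C}\Big)\Big\},\qquad
\Lambda_i=\log\frac e{u_i},\qquad\text{and put}\qquad
\Lambda=\Lambda_0+\sum_{i=1}^Mw_i\Lambda_i .
\]

\begin{theorem}\label{t:main}
For all $\kappa,\beta\ge1$ there is a constant $a=a(\kappa,\beta)$ such that every $(\kappa,\beta)$-regular instance satisfies
\[
J^\po\le J^*\le J^{\FSQ}\le e^{a\Lambda}J^\po .
\]
\end{theorem}
\begin{proof}
We must show $\log(J/J^\po)\le A\Lambda$. Note that $\Lambda\ge2$, and that $\Lambda_M\le\kappa\Lambda$ because $w_M\ge1/\kappa$.

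\emph{Step 1: reductions.} For bounded $M$, Proposition~\ref{p:extreme} bounds the ratio for small $\rho$, and (\ref{e:crude}) bounds it for all other $\rho$. So we assume from now on that $M$ is sufficiently large in terms of $\kappa$ and $\beta$.

If $\rho<M^{-5}$, Proposition~\ref{p:extreme} gives $J\le2J^\po$. If $1-M^{-3}\le\rho\le1+1/M$, then $u_M=1/M$ and (\ref{e:crude}) gives $J\le M^3J^\po$. If $\rho>1+1/M$, then $J^\po\ge\lambda-C$ gives $J/J^\po\le\rho/(\rho-1)\le2/u_M$. We may therefore assume
\[
M^{-5}\le\rho\le1-M^{-3}.
\]

\emph{Step 2: a first bound on the waste.} Let $g$ be the least positive integer with $(1+g/\lambda)^g\ge M^6$. Then
\begin{equation}\label{e:g}
\frac{g^2}{\lambda+g}\le g\log(1+g/\lambda)\le24\log M,\qquad\text{so}\qquad g\le A\sqrt{M\log M}.
\end{equation}
For $g=1$ this follows from $\lambda\ge M^{-5}$. For $g\ge2$ it follows from minimality and $g\le2(g-1)$. We claim that
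\begin{equation}\label{e:first}
d_j\ge C_j-2g\qquad\text{whenever }j\le N\text{ and }C_j\ge\lambda+3g.
\end{equation}
Use downward induction. The induction hypothesis gives $d_s\ge\lambda+g$ for $s>j$. So $\Prob_j\{L>j+g\}\le\kappa M^{-5}$ by (\ref{e:bal}) and Lemma~\ref{l:cut}(a). On $\{S\ge j,L\le j+g\}$, (\ref{e:waste}) gives $D\ge C_j-g$. Hence $d_j\ge(C_j-g)(1-\kappa M^{-5})\ge C_j-2g$.

\emph{Step 3: the case $C<\lambda+3g$.} Here $1-\rho<3g/C\le M^{-1/3}$, so $\log M\le3\Lambda_M$. It suffices to prove $J/J^\po\le M^A$. For a large constant $A_0=A_0(\kappa,\beta)$ put
\[
d=\frac{C+\lambda}2,\qquad t_0=\Big\lceil\frac{A_0\log M}{1-\rho}\Big\rceil,\qquad j_0=\min(N,M+t_0).
\]
By (\ref{e:g}), $g^2\le48C\log M$, so $t_0\ge A_0g/144$. Thus $C-d<3g/2\le\gamma\bar t/2$ for $t>t_0$.

Let $j=M+t>j_0$, and suppose $d_s\ge d$ for all $s>j$. Lemma~\ref{l:wait} and (\ref{e:sum}) give
\[
z_M(j)\le AC/t+\kappa M^2e^{-(1-\rho)t/2}\le(1-\rho)C/2 .
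\]
Here $A$ does not depend on $A_0$, and the last inequality holds for large $A_0$ because $1-\rho\ge M^{-3}$. So $d_j\ge C-z_M(j)\ge d$. By downward induction, Lemma~\ref{l:wait} applies at every $j>j_0$. At these levels $\eta_j\le1/2$, and (\ref{e:sum}) gives $\sum_{j>j_0}\eta_j\le A\log M$.

Also $j_0-j_*\le t_0+3\kappa g+1\le At_0$ and $j_0\le M^4$. Lemma~\ref{l:pool}(a) gives $T^\po_{j_0}\ge\rho^{j_0-j_*}/(j_0+1)\ge M^{-A}$. Lemma~\ref{l:comp} completes this case.

\emph{Step 4: the starting level when $C\ge\lambda+3g$.} Put $G=\lceil3\kappa+1\rceil g$. Let $j_0<M$ be the largest $j$ with $C_j\le\max(\lambda,4G)$. For $j>j_0$ we have $C_{j+G-g}\ge\min(C,C_j+3g)\ge\lambda+3g$. So (\ref{e:first}) gives $T_{j+G}\le M^{-6}T_j$. By Lemma~\ref{l:cut}(a) and (\ref{e:waste}),
\begin{equation}\label{e:near}
\Prob_j\{L>j+G\}\le\kappa M^{-5},\qquad z_i(j)\le G\,1_{\{i<j+G\}}+\kappa M^{-4}.
\end{equation}
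In particular $\eta_j\le(G+1)/(4G)\le1/2$. Define
\[
\Sigma_i=\sum_{j_0<j\le M}\frac{z_i(j)}{C_j}\quad(i<M),\qquad \Sigma_M=\sum_{j_0<j\le N}\frac{z_M(j)}{C_j}.
\]
Lemma~\ref{l:comp} and (\ref{e:waste}) yield
\begin{equation}\label{e:total}
\log(J/J^\po)\le\log(1/T_{j_0}^\po)+2\sum_{i<M}w_i\Sigma_i+2\Sigma_M .
\end{equation}

If $\lambda\ge4G$, then $j_0=j_*$. As $u_M=1-\rho$, Lemma~\ref{l:pool}(c) bounds the first term by $A\Lambda_M$.

If $\lambda<4G$, then $j_0\le4\kappa G$, and $C_s/\lambda\le4G/\lambda\le(1+g/\lambda)^A$ for $s\le j_0$. Lemma~\ref{l:pool}(a) and (\ref{e:g}) bound the first term by $A\log M$. In this case (\ref{e:g}) also gives $g\le A\log M$. Hence $\rho\le M^{-1/2}$ and $\log M\le2\Lambda_0$.

It remains to prove $\Sigma_i\le A\Lambda_i$ for each $1\le i\le M$.

\emph{Step 5: levels far from $i$.} Fix $i$, write $u=u_i$ and $t=j-i$, and put
\[
t_1=4g/\gamma\ \text{ if }u\le M^{-1/8},\qquad t_1=u^3C\ \text{ otherwise}.
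\]
In both cases $4g/\gamma\le t_1\le M$. By (\ref{e:near}), the levels with $t\le-G$ contribute at most one to $\Sigma_i$. We show that those with $t\ge t_1$ contribute at most $A\log(eM/t_1)\le A\Lambda_i$.

Let $i<M$, so that $j\le M$. Then $C_j-C_i\ge t/\kappa\ge64g$. Moreover $T_{j+h}\le T_j(\lambda/(C_j-3g))^h$. This follows from (\ref{e:first}) if $C_j\ge\lambda+3g$, and is trivial otherwise. Lemma~\ref{l:cut}(b) with $y=0$ gives
\[
z_i(j)\le\sum_{h\ge1}\Big(\frac{C_i}{C_j-3g}\Big)^h\le\frac{2\kappa C_j}{t}.
\]
Dividing by $C_j$ and summing gives the claim.

Let $i=M$. By (\ref{e:first}), Lemma~\ref{l:wait} applies with $d=C-2g\ge\lambda+g$. Its second terms sum to at most $\kappa M^{-4}(1+\lambda/g)\le1$. Its first terms are summed by (\ref{e:sum}).

\emph{Step 6: levels near $i$.} Consider the levels of $\Sigma_i$ with $-G<t<t_1$.

If $u\le M^{-1/8}$, there are at most $Ag$ of them. By (\ref{e:near}) and (\ref{e:g}), they contribute at most $Ag^2/(\lambda+g)\le A\log M\le A\Lambda_i$.

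Now let $u>M^{-1/8}$, so that $|C_i-\lambda|=uC$. If $C_i<\lambda$, every $j>j_0$ has $t\ge C_j-C_i>uC\ge t_1$, and there are no such levels.

If $C_i>\lambda$, these levels satisfy $C_j\ge C_i-G\ge\lambda+uC/2+3g$. Then (\ref{e:first}) gives $T_{j+h}\le T_je^{-uh/2}$. They also satisfy $j+G\le3M$, so by (\ref{e:near}) the event $\{L>3M\}$ contributes at most one to $z_i(j)$. On $\{L\le3M\}$, (\ref{e:depth}) gives $D^{>i}\ge O_i/(6\kappa\beta)$. Further, $Z_i\ge h$ and $S\ge j$ imply $O_i\ge t^++h$. By Lemma~\ref{l:cut}(a), for $h\ge1$,
\[
\Prob_j\{Z_i\ge h,L\le3M\}\le\frac{6\kappa\beta\lambda}{t^++h}\,\frac{T_{j+h-1}}{T_j}\le\frac{AM}{t^++1}\,e^{-u(h-1)/2}.
\]
Summing the minimum of this bound and one over $h$ gives $z_i(j)\le(A/u)\log(AM/(t^++1))$. Since $C_j\ge uC/2$, the total contribution is at most
\[
\frac{A}{u^2C}\Big(G\log M+t_1\log\frac{AM}{t_1}\Big)\le A\Lambda_i .
\]
The last step uses $u^2C\ge M^{3/4}/\kappa$, (\ref{e:g}) and $t_1=u^3C$. Thus $\Sigma_i\le A\Lambda_i$, and (\ref{e:total}) proves the theorem.
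\end{proof}

\begin{corollary}\label{c:main}
Fix any $(\kappa,\beta)$-regular system of queues, and let $\lambda$ vary.
\begin{itemize}
\item[\textup{(a)}] For every $\lambda>0$, $J^{\FSQ}\le(eM)^{2a}J^\po$.
\item[\textup{(b)}] Let $0<u\le1$. If $|\lambda-C_i|\ge uC$ for $i=0$ and for every $i$ with $\nu_i>\nu_{i+1}$, then $J^{\FSQ}\le(e/u)^{2a}J^\po$.
\item[\textup{(c)}] Let $0<\varepsilon<1$. Then $J^{\FSQ}\le(5/\varepsilon)^{4a}J^\po$ for all $\rho\in(0,1)$ outside a set of measure at most $\varepsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), $\Lambda\le2\log(eM)$. In (b), $\Lambda\le2\log(e/u)$. For (c), convexity gives $e^{\Lambda/4}\le\frac12e^{\Lambda_0/2}+\frac12\sum_iw_ie^{\Lambda_i/2}$, and
\[
\int_0^1e^{\Lambda_i/2}\,d\rho\le\sqrt e\int_0^1|\rho-C_i/C|^{-1/2}\,d\rho\le2\sqrt{2e}<5 .
\]
By Markov's inequality, the set where $e^{\Lambda/4}>5/\varepsilon$ has measure at most $\varepsilon$.
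\end{proof}

For a growing regular system with finitely many server types in fixed proportions, part (b) gives a bounded ratio at all but finitely many loads.

\section{RB Index Policy}\label{s:rb}
Put $r_k=\lambda/\mu_k$ and $\rho_k=\lambda/c_k$. Let $B_k$ be the Erlang loss probability for $m_k$ servers and offered load $r_k$, and let $\chi_k=m_kB_k/(m_k-r_k+r_kB_k)$. The denominator is the mean number of idle servers in that loss system. So $\chi_k>0$, and $\chi_k>1$ when $\rho_k>1$. By \citet[Prop.~3.7 of the arXiv version]{nm}, the RB index equals $1/\mu_k$ for $x<m_k$, while for $x\ge m_k$ and $\rho_k\ne1$,
\begin{equation}\label{e:rb}
\theta_k^{\RB}(x)=\frac{\rho_k\chi_k(\rho_k^{x-m_k+1}-1)}{c_k(\rho_k-1)^2}-\frac{x+1-r_k}{c_k(\rho_k-1)}.
\end{equation}

\subsection{A Guarantee for Fixed Servers}
The next result assumes that no single queue can carry the arrival stream. This is true in all the experiments reported in \citet{nm}.

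\begin{theorem}\label{t:rbgood}
Fix $K$, $(m_k)$, $(\mu_k)$ and a compact set $I\subset(\max_kc_k,\infty)$. There is a constant $a'$ such that, if $\lambda\in I$ and $\min_kn_k\ge a'\log N$, then
\[
J^{\RB}\le\big(1+a'\delta_1\log(e/\delta_1)\big)J^\po,\qquad\delta_1=\max(1-\rho,1/N).
\]
\end{theorem}
\begin{proof}
Constants here depend only on the servers and on $I$. For $x\ge m_k$, (\ref{e:rb}) gives
\[
\theta_k^{\RB}(x)-\theta_k^{\RB}(x-1)=\frac{\chi_k\rho_k^{x-m_k+1}-1}{c_k(\rho_k-1)}>0.
\]
So the policy is monotone, and $\theta_k^{\RB}(x)/\rho_k^x$ lies between two positive constants.

Some queue $l$ owns at least $j/K$ of the first $j$ slots. The slot of rank $j$ therefore has index at least $\theta_l^{\RB}(\lceil j/K\rceil-1)$. For each $k$, either $x_k^{(j)}=n_k$ or $\theta_k^{\RB}(x_k^{(j)})$ is at least this value. Taking logarithms gives $x_k^{(j)}\ge\min(n_k,\alpha_0j-A)$ for constants $\alpha_0,A>0$. Hence
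\[
\epsilon_j\le A_1\big(e^{-\alpha j}+e^{-\alpha\min_kn_k}\big)
\]
for constants $\alpha,A_1>0$.

For large constants $a'$ and $A_2$, the choice $j_0=\min\{N,\lceil A_2\log(e/\delta_1)\rceil\}$ gives $\sum_{j>j_0}\epsilon_j\le p\delta_1/2$. By Proposition~\ref{p:deep} and Lemma~\ref{l:comp}, $J^\po/J^{\RB}\ge T_{j_0}^\po(1-\delta_1/2)$. If $\delta_1$ is below a small constant, Lemma~\ref{l:pool}(b) gives the claim. Otherwise $j_0$ is bounded, and Lemma~\ref{l:pool}(a) bounds the ratio. Enlarging $a'$ completes the proof.
\end{proof}

\subsection{Exponential Suboptimality with Many Servers}
\begin{theorem}\label{t:rbbad}
Let $0<\rho<1$ and $\kappa>1$. There are $c>0$ and a sequence of $(\kappa,2)$-regular two-queue instances with load $\rho$ and $M\to\infty$, along which $J^{\FSQ}=O(J^*)$ and $J^{\RB}\ge e^{cM}J^*$.
\end{theorem}
\begin{proof}
Choose a positive integer $\ell$ with $\zeta:=\ell-\rho(\ell+1/\kappa)>0$, and choose $0<\alpha<\min\{1,\zeta(\kappa-1)\}$. Take
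\[
(\mu_1,\mu_2)=(1,1/\kappa),\qquad(m_1,m_2)=(\ell m,m),\qquad(n_1,n_2)=(\ell m+\lfloor\alpha m\rfloor,m).
\]
Then $c_1-\lambda=\zeta m$. Corollary~\ref{c:main}(b) gives $J^*\le J^{\FSQ}=O(J^\po)$ as $m\to\infty$.

Since $\rho_1<1$, the first term of (\ref{e:rb}) is negative for queue 1. So $\theta_1^{\RB}(x)\le1+\alpha/\zeta<\kappa$ for all $x<n_1$, while $\theta_2^{\RB}\equiv\kappa$. The RB policy thus uses queue 2 only when queue 1 is full, and queue 1 is an M/M/$m_1$/$n_1$ queue. Lemma~\ref{l:pool}(a), applied to that queue alone, gives
\[
T_{n_1}\ge\Prob\{X_1=n_1\}\ge\frac1{n_1+1}\Big(\frac\lambda{c_1}\Big)^{n_1-m_1}\prod_{s\le m_1}\min(1,\lambda/C_s).
\]
By (\ref{e:level}), $T_{n_1}\le(m+1)\pi_N\prod_{s>n_1}(C_s/\lambda)$. Also $\pi_N^\po\le\pi_N^\po/\pi^\po_{j_*}=\prod_{s\le N}\min(1,\lambda/C_s)$. Combining the three bounds,
\[
\frac{J^{\RB}}{J^\po}\ge\frac1{(N+1)^2}\prod_{q=1}^{\lfloor\alpha m\rfloor}\Big(1+\frac q{\kappa\ell m}\Big).
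\]
The right side grows exponentially in $m$.
\end{proof}

\section{No Index Policy Is Near Optimal on All Instances}\label{s:imposs}
Consider the instances
\begin{equation}\label{e:inst}
\lambda=1,\qquad(m_k)=(1,1,m),\qquad(\mu_k)=(10,1,10/m),\qquad(n_k)=(2,1,m).
\end{equation}
For $m\ge10$ they are $(m,2)$-regular, with $M=m+2$. The better choice between queues 1 and 2 turns out to depend on the length of queue 3, which no index can express. Inconsistent pairwise comparisons were used by \citet{bs} to rule out optimal indices under switching costs. We measure the cost of the inconsistency with exponential test functions, a standard large deviations device \citep[cf.][]{dw}.

\subsection{The Two Small Queues}
Write the state of queues 1 and 2 as $y\in\{00,10,20,01,11,21\}$. We define two rules by the state $y^+$ that follows an arrival. Both have $00^+=10$, $01^+=11$ and $20^+=11^+=21$. Rule 1 has $10^+=20$, and rule 2 has $10^+=11$. An arrival in state $21$ overflows.

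Let $\tau$ be the time of the first overflow. Under rule $\ell$ put $f_y^\ell(s)=\Ex[e^{-s\tau}\mid\text{start in }y]$ and $\varphi_\ell=f_{21}^\ell$. These functions are positive and smooth on $[0,\infty)$, and $\varphi_\ell(s)\le1/(1+s)$. Dropping $\ell$, put $R_y=f_{y^+}/f_y$ for $y\ne21$, and $R_{21}=1/\varphi$. With $\psi(t)=1-1/t$ and unit vectors $e_k$, conditioning on the first transition gives
\begin{equation}\label{e:R}
R_y=1+s+\sum_{k\le2:\,y_k\ge1}\mu_k\,\psi(f_y/f_{y-e_k}).
\end{equation}

\begin{lemma}\label{l:front}
Let $s>0$.
\begin{itemize}
\item[\textup{(a)}] $\varphi_1(s)-\varphi_2(s)$ has the sign of $s-4$, and $f^1_y(4)=f^2_y(4)$ for all $y$.
\item[\textup{(b)}] Under either rule, $f_{10}\le f_{01}$, and $R_y\le R_{21}$ for all $y$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $v_y=f_y/f_{00}$ and $U=1+12s+s^2$. Equation (\ref{e:R}) at $00$, $10$ and $01$ gives $v_{10}=1+s$, $v_{10^+}=U$ and $v_{01}=(v_{11}+1)/(2+s)$. At $20$ and $11$ it gives
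\[
v_{21}=(11+s)v_{20}-10v_{10}=(12+s)v_{11}-10v_{01}-v_{10}.
\]
Substitution yields
\begin{equation}\label{e:key}
(2+s)(11+s)(v_{20}-U)-(s^2+14s+14)(v_{11}-U)=s(s-4)(s+17).
\end{equation}
Rule 1 has $v_{20}=U$, and rule 2 has $v_{11}=U$. In both cases (\ref{e:key}) shows that $v_{20}-v_{11}$ has the sign of $s-4$, and that $\min(v_{11},v_{20})\ge U-4s$.

(a) The linear equations for $f^1$ and $f^2$ differ only at state $10$. Subtracting them shows that $f_y^1-f_y^2$ equals $f_{20}^2-f_{11}^2$ times the expected $s$-discounted time in state $10$ before $\tau$, under rule 1 from $y$. That time is positive.

(b) The bound $\min(v_{11},v_{20})\ge1+8s+s^2$ gives
\[
v_{10}\le v_{01}\le v_{11}/v_{10},\qquad v_{20}/v_{10}\ge v_{10}.
\]
Since $\psi$ is increasing and $\psi(1)=0$, (\ref{e:R}) gives $R_{01}\ge R_{00}=1+s$ and $R_{20}\ge R_{10}\ge1$. From
\[
R_{11}=1+s+10\psi(R_{01})+\psi(v_{11}/v_{10})
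\]
we then get $R_{11}\ge\max(R_{01},R_{10})$.

Next, $v_{21}v_{10}\ge v_{20}v_{11}$. Under rule 1 this is $R_{11}\ge R_{10}$, and under rule 2 it is $R_{20}\ge R_{10}$. Hence $R_{11}\ge v_{20}/v_{10}$ and $R_{20}\ge v_{11}/v_{10}$. Comparing
\[
R_{21}=1+s+10\psi(R_{11})+\psi(R_{20})
\]
term by term with $R_{11}$ and with $R_{20}$ gives $R_{21}\ge\max(R_{11},R_{20})$.
\end{proof}

\subsection{Loss Exponents}
Let $f^*(s)$ equal $f^1(s)$ for $s\le4$ and $f^2(s)$ for $s\ge4$. It is locally Lipschitz, and $\varphi_*:=f^*_{21}=\min(\varphi_1,\varphi_2)$. For $\ell\in\{1,2,*\}$ put
\[
\Gamma_\ell(s)=\frac s{1-\varphi_\ell(s)},\qquad s_\ell(\omega)=\inf\{s\ge0:\Gamma_\ell(s)\ge\omega\},\qquad I_\ell=-\int_0^1\log\varphi_\ell\big(s_\ell(10\xi)\big)\,d\xi .
\]
For $\ell=1,2$ we have $1/\Gamma_\ell(s)=\int_0^\infty e^{-st}\Prob\{\tau>t\}\,dt$, starting from $21$. So $\Gamma_\ell$ extends smoothly to $[0,\infty)$, with positive derivative. Consequently each $s_\ell$ is nondecreasing and Lipschitz on $[0,10]$, and $s_*=\max(s_1,s_2)$.

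Let $\omega_0=\Gamma_1(4)=\Gamma_2(4)\le5$. By Lemma~\ref{l:front}(a), $s_1>s_2$ just below $\omega_0$, and $s_2>s_1$ above $\omega_0$. Since $\varphi_\ell(s_\ell(\omega))=1-s_\ell(\omega)/\omega$ for $\omega>0$, we conclude that
\begin{equation}\label{e:gap}
I_*>\max(I_1,I_2).
\end{equation}

\begin{theorem}\label{t:imposs}
The following statements cover all index policies with a fixed tie-breaking order, monotone or not.
\begin{itemize}
\item[\textup{(a)}] There is $c>0$ such that, for all large $m$, every index policy for \textup{(\ref{e:inst})} has $J\ge e^{cm}J^*$.
\item[\textup{(b)}] There are $c'>0$ and a four-queue system, with all parameters other than $n_4$ fixed, such that $J^*\to0$ as $n_4\to\infty$, while $J\ge c'$ for every $n_4$ and every index policy.
\end{itemize}
\end{theorem}
\begin{proof}
Let $z$ be the length of queue 3, and put $\omega_z=10z/m$. Take $f\in\{f^1,f^2,f^*\}$, with its $\varphi$ and $\Gamma$. Take a nondecreasing Lipschitz function $\sigma\colon[0,10]\to[0,\infty)$, put $\sigma_z=\sigma(\omega_z)$, and define
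\[
V(y,z)=f_y(\sigma_z)\prod_{i=1}^z\varphi(\sigma_i)^{-1}.
\]
Uniformly in the state, $V(y,z\pm1)/V(y,z)=\varphi(\sigma_z)^{\mp1}+O(1/m)$.

The \emph{reference action} follows the rule that defines $f(\sigma_z)$, and sends overflows to queue 3. Let $\mathcal G$ denote the generator. By (\ref{e:R}), in every state other than $(21,m)$ the reference action gives
\begin{equation}\label{e:drift}
\frac{\mathcal GV}{V}=\sigma_z-\omega_z\big(1-\varphi(\sigma_z)\big)+O(1/m)
=\big(1-\varphi(\sigma_z)\big)\big(\Gamma(\sigma_z)-\omega_z\big)+O(1/m).
\end{equation}
In the full state, $1/\varphi(\sigma_m)-1$ must be subtracted. Fix $0<\varepsilon<1$ and let $m$ be large.

\emph{A good policy.} Take $f=f^*$ and $\sigma=(s_*-\varepsilon)^+$, and always use the reference action. Where $\sigma_z\ge\varepsilon$, we have $\omega_z=\Gamma_*(\sigma_z+\varepsilon)$, so (\ref{e:drift}) is negative. Where $\sigma_z<\varepsilon$, we have $\mathcal GV\le2V\le2\varphi_*(\varepsilon)^{-m}$. Since $\sigma_m\ge3$, the full state has $\mathcal GV\le-3V$. The identity $\Ex[\mathcal GV]=0$ gives $3J\,V(21,m)\le2\varphi_*(\varepsilon)^{-m}$. Letting $m\to\infty$ and then $\varepsilon\to0$,
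\begin{equation}\label{e:up}
\limsup_{m\to\infty}m^{-1}\log J^*\le-I_*.
\end{equation}

\emph{Index policies.} Consider an index policy for (\ref{e:inst}), possibly with an arbitrary fourth queue added. Let $B$ be the rate of arrivals that join none of queues 1--3. Comparing $\theta_1(1)$ with $\theta_2(0)$ shows that one of queues 1 and 2 is never chosen when $y=10$. Let $\ell$ be the other one, and take $f=f^\ell$ and $\sigma=s_\ell+\varepsilon$.

Now (\ref{e:drift}) is at least a positive constant. By Lemma~\ref{l:front}(b), choosing queue 2 when $y=00$, or queue 3 when $y\ne21$, can lower it by at most $O(1/m)$. Also $V$ is bounded below by a positive constant. Hence $\mathcal GV\ge c_\varepsilon>0$ in every state where an arrival would join queues 1--3. In all other states $\mathcal GV\ge-21\max V$, because these queues have total capacity 21. As $\lambda=1$, those other states have stationary probability $B$. Thus
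\[
0\ge c_\varepsilon(1-B)-21B\max V,\qquad\max V\le\prod_{i=1}^m\varphi_\ell(\sigma_i)^{-1}.
\]
Let $\underline B_m$ be the infimum of $B$ over all index policies, with or without a fourth queue. Letting $m\to\infty$ and then $\varepsilon\to0$,
\begin{equation}\label{e:low}
\liminf_{m\to\infty}m^{-1}\log\underline B_m\ge-\max(I_1,I_2).
\end{equation}
With three queues $B=J$, so (a) follows from (\ref{e:gap}), (\ref{e:up}) and (\ref{e:low}).

For (b), fix $m$ so large that $\underline B_m\ge3c'$, where $c'>0$ is the minimum loss rate of (\ref{e:inst}). Add a single-server queue with $\mu_4=2c'$. Its throughput is at most $2c'$, so every index policy loses jobs at rate at least $c'$.

Now run an optimal stationary policy on queues 1--3, and offer queue 4 only the jobs that find all three full. Each such job finds these queues in the same state, so the jobs form a renewal process of rate $c'$. Queue 4 is then dominated by an infinite-buffer GI/M/1 queue with load $1/2$. Its loss rate therefore tends to zero as $n_4\to\infty$.
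\end{proof}

The quantity $\Lambda$ is bounded on the instances (\ref{e:inst}), and it does not depend on buffer sizes. So in any bound of the form of Theorem~\ref{t:main} for any index policy, $a(\kappa,2)$ must grow at least linearly in $\kappa$, and $a$ cannot be a function of $\kappa$ alone.

\section{Conclusions}\label{s:concl}
Under bounded heterogeneity in rates and in buffers per server, the FSQ policy and the pooled bound determine the minimum loss rate up to a factor that is independent of system size at most loads, and polynomial in the number of servers at all loads. The RB policy has no such guarantee, although Theorem~\ref{t:rbgood} identifies a regime in which it is nearly optimal. If either heterogeneity bound is removed, no index policy with a fixed tie-breaking order has such a guarantee.

We have not optimized the constant $a$, and the results do not imply that FSQ beats RB on a given small instance. We leave open whether some index policy has a size-independent ratio at every load on regular instances. Theorem~\ref{t:rbgood} also leaves open the behavior of the RB policy for fixed servers when $\lambda\le\max_kc_k$.

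\end{document}
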